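# When Direction Identifies: Optimal Noise Tolerance and the Exact Scope of Influence-Preserving Graph Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph can be summarized by compressing its vertices into $k$ nodes while keeping the directed relations between them. Xu, Niu, Hyvärinen and Sugiyama state that minimizing the reconstruction error identifies the compressed nodes whenever all edge directions follow the summary exactly. We show that this holds for all weights only when the summary is a single arc. With a non-negative factor it holds for exactly two more summaries, the directed path and the directed cycle on three nodes. We then prove an identification theorem for arbitrary summaries that allows missing, reversed and spurious edges. The global minimizer is unique and assigns every vertex correctly under adversarial noise up to $\Delta/20$, where $\Delta$ measures the separation between pairs of compressed nodes. There is no rank assumption and no further dependence on $k$. On every skew-symmetric instance with more than $k$ vertices, some noise of size at most $\Delta$ defeats identification. For balanced noise we obtain the sharp spectral threshold $\Delta$. In both regimes, a semidefinite program followed by a linearly convergent iteration finds the global minimizer.

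## 1 Introduction

Groups of vertices in a directed network often share a role without being connected to each other: they influence the same groups and are influenced by the same groups. Xu et al. [1] recover such groups by fitting a tri-factorization $URU^\top$ with orthonormal $U$. Their main result (Theorem 1 of the 2019 version) concerns graphs with an exact *Directions Influence Preserving Structure* (D-IPS). It states that, if the blocks have simple and distinct leading singular values, the solution is unique and non-negative, and its supports are the compressed nodes. Robustness to noise is studied there by simulation.

The closest guarantee for this kind of objective is due to Paul and Chen [2]. They prove uniqueness of an exact symmetric factorization of rank $k$, and consistency under block models with a full-rank core. A skew-symmetric core is never of full rank when $k$ is odd, or when the summary is a directed cycle with equal weights. Dache et al. [3] give a fast algorithm for the symmetric problem, with an initialization that is exact without noise and inherits the robustness of separable factorization. Marchand et al. [4] analyze role recovery in ideal directed graphs through a similarity matrix. Hermitian spectral methods come with misclassification bounds for random graphs [5] and for path-like or cyclic summaries [6, 7].

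Deterministic recovery is better understood for one-sided problems. Liu and Tan [8] cluster data lying in separated cones by a greedy method. Li et al. [9] prove that the $k$-means relaxation of [10] is exact under a proximity condition whose noise term is summed over all $k$ clusters. To our knowledge, no earlier result shows that the global minimizer of the tri-factorization is exactly correct under adversarial noise.

A toy example shows that the statement in [1] needs more than exact directions. Take the nodes $\{p\}$, $\{q,q'\}$, $\{s\}$. Give the edges $p\to q$, $p\to s$, $q'\to s$ weight one, and give $p\to q'$, $q\to s$ tiny weights. This is an exact D-IPS. The true nodes explain a squared weight of about $2$, while $\{p,q'\},\{q\},\{s\}$ explain about $2.6$.

In this work, we determine all summaries for which the statement of [1] is valid. For arbitrary summaries we replace it by a theorem that tolerates noise at the optimal order. The main tool is an inequality showing that, over non-negative factors, a separation between *pairs* of rows can play the part of the least singular value.

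Section 2 sets up the problem, and Section 3 gives the objectives and the algorithm. Section 4 states the identifiability and convergence results. Section 5 evaluates them on specific graphs, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Definitions

Let $A\ge0$ be the weighted adjacency matrix of a directed graph on $n$ vertices, and let $T=A-A^\top$. The *compressed nodes* $C_1,\dots,C_k$, with $k\ge2$, partition the vertices. The *summary* $H$ is a directed graph on these nodes with no loops and no opposite arcs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a matrix $X$ with $n$ rows, $X_i$ is row $i$ and $X_I$ consists of the rows in $C_I$. Put
$$\mathcal U=\{U\in\mathbb R^{n\times k}:U\ge0,\ U^\top U=I\},$$
$$\mathcal P=\{P\in\mathbb R^{n\times n}:P\ge0,\ 0\preceq P\preceq I,\ \operatorname{tr}P=k\}.$$
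The columns $u_I$ of $U\in\mathcal U$ have disjoint supports, and $UU^\top\in\mathcal P$ determines $U$ up to column order. A factor $U$ is *aligned* if $\operatorname{supp}u_I\subseteq C_I$ for all $I$, after reordering its columns. It *identifies* the compressed nodes if these inclusions are equalities.

To treat out-edges and in-edges together, we write $\bar X=[X,\ X^\top]/\sqrt2$ for a square matrix $X$, and $\hat U=\operatorname{diag}(U,U)$.

We use the Perron–Frobenius theorem in the following form: the largest eigenvalue of an irreducible non-negative symmetric matrix is simple and has a positive eigenvector.

### 2.2 Influence Preserving Criteria

Following [1], a graph has an *exact D-IPS* with summary $H$ if, for $i\in C_I$ and $j\in C_J$, we have $A_{ij}>0$ exactly when $I\to J$ in $H$.

To allow noise, let $W$ be any real square matrix, usually $A$ or $T$, and write
$$W=VR_0V^\top+E.\tag{1}$$
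Here $V\in\mathcal U$ has columns $v_I$ with supports $C_I$, and $\theta_i>0$ is the non-zero entry in its row $i$. The core $R_0$ and the noise $E$ are arbitrary.

A *pair vector* is a vector $z=\alpha e_I-\beta e_J\in\mathbb R^k$ with $I\ne J$ and $\alpha,\beta\ge0$. For a matrix $B$ with $k$ rows, define
$$\Delta(B)=\min\{\|z^\top B\|:z\text{ a unit pair vector}\}.$$
This is at least the $k$th singular value of $B$. It vanishes only if a row is zero or two rows are positive multiples of each other. The *separation* and the *noise level* of (1) are
$$\Delta=\Delta(\bar R_0),\qquad \varepsilon=\max_i\|\bar E_i\|/\theta_i .$$
When $R_0$ and $E$ are skew-symmetric, the bars can be dropped.

We call the noise *balanced* if $EV=E^\top V=0$. For example, if every block of $A$ has constant row sums and constant column sums, then subtracting the block means leaves balanced noise. The blocks may be sparse.

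## 3 Learning the Influence-Preserving Summarization

### 3.1 The Constrained Objectives

We keep the names used in [1]. Problem $L_3$ minimizes $\|A-URU^\top\|_F^2$ subject to $U^\top U=I$ and $R_{IJ}R_{JI}=0$ for all $I,J$. Problem $L_3^+$ adds the constraint $U\ge0$. We also consider
$$\min_{U\in\mathcal U,\ R\in\mathbb R^{k\times k}}\|W-URU^\top\|_F^2 .\tag{2}$$
For $W=T$ this is problem $L_5$, which [1] proposes for use in practice.

For orthonormal $U$, the loss equals $\|W\|_F^2-\|U^\top WU\|_F^2+\|R-U^\top WU\|_F^2$. Hence (2) has $R=U^\top WU$ and maximizes
$$f(U)=\|U^\top WU\|_F^2 .$$
Similarly, with $r=U^\top AU$, problems $L_3$ and $L_3^+$ maximize
$$g(U)=\sum_{I<J}\max(r_{IJ}^2,r_{JI}^2).$$

### 3.2 Learning Algorithm

**Algorithm 1.** Input: $W$ and $k$.

1. Maximize $\langle P,\bar W\bar W^\top\rangle$ over $P\in\mathcal P$. Take the connected components of the support of $P$ as the compressed nodes.
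2. Initialize each $u_I$ as the non-negative leading left singular vector of $\bar W_I$, padded with zeros.
3. Repeat: replace all $u_I$ simultaneously by the non-negative leading left singular vectors of $\bar W_I\hat U$.
4. Return $U$ and $R=U^\top WU$.

Step 1 is a variant of the relaxation in [10], without the row-sum constraint; see [11] for conic formulations of orthogonal factorization. Updating a cluster by its leading singular vector is the device used for the one-sided problem in [12].

## 4 Theoretical Analysis

### 4.1 Identifiability Analysis

**Theorem 1 (Robust Identification).** *Suppose that $\Delta>0$ in (1), and that one of the following holds.*

*(a) $\varepsilon\le\Delta/20$. In this case put $\gamma=\Delta^2/30$.*

*(b) The noise is balanced and $\|\bar E\|<\Delta$. In this case put $\gamma=(\Delta^2-\|\bar E\|^2)/2$.*

*Then (2) has a unique solution $U^*$ up to column order, and $U^*$ identifies the compressed nodes. Moreover,*
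$$f(U^*)-f(U)\ge\gamma\,\|UU^\top-U^*U^{*\top}\|_F^2\qquad\text{for all }U\in\mathcal U.\tag{3}$$
*In case (a), the fitted core has the sign of $(R_0)_{IJ}$ whenever $|(R_0)_{IJ}|>1.5\varepsilon$. In case (b), $U^*=V$ and the fitted core is $R_0$.*

*If $W=A$ and every edge follows an arc of $H$, then $U^*$ is also the unique solution of $L_3^+$.*

The proof constructs a stationary point on the true partition and compares it with all of $\mathcal U$ at once. The comparison rests on the next lemma. Its decomposition is the standard one for scaled diagonally dominant matrices [13].

**Lemma 1.** *Let $U\in\mathcal U$, $\Pi=UU^\top$ and $P\in\mathcal P$. Put $G=U^\top PU$, $M=I-G$ and $d^2=\operatorname{tr}M=\langle P,I-\Pi\rangle$. Then $M=\sum_tz_tz_t^\top$ for finitely many pair vectors $z_t$. For every $B$ with $k$ rows,*
$$\langle M,BB^\top\rangle\ge\Delta(B)^2d^2,\qquad \sum_{I\ne J}G_{IJ}\le d^2,\qquad\|P-\Pi\|_F^2\le2d^2 .$$

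*Proof.* We have $G\ge0$ and $0\preceq G\preceq I$. Concatenating Perron vectors of the irreducible diagonal blocks of $G$ gives $x>0$ with $Mx\ge0$. Comparing entries,
$$M=\sum_{I<J}G_{IJ}x_Ix_J\Big(\frac{e_I}{x_I}-\frac{e_J}{x_J}\Big)\Big(\frac{e_I}{x_I}-\frac{e_J}{x_J}\Big)^{\!\top}+\sum_I\frac{(Mx)_I}{x_I}e_Ie_I^\top .$$
Thus $\langle M,BB^\top\rangle=\sum_t\|z_t^\top B\|^2\ge\Delta(B)^2\sum_t\|z_t\|^2=\Delta(B)^2d^2$. The other two bounds follow from $\mathbf 1^\top M\mathbf 1\ge0$ and $\operatorname{tr}P^2\le k$. ∎

**Theorem 2 (Optimality).**

*(a) For every $V$ and $R_0$ with $n>k$, there is noise with $\varepsilon\le\sqrt2\,\Delta$ for which some solution of (2) does not identify the compressed nodes. If $R_0$ is skew-symmetric, the noise can be taken skew-symmetric with $\varepsilon\le\Delta$.*

*(b) For every $\lambda\in[1,3)$, there is an exact D-IPS with balanced noise and $\|\bar E\|=\lambda\Delta$ for which some solution of $L_5$ does not identify the compressed nodes. If $\lambda>1$, no solution does.*

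Hence the noise level tolerated by $L_5$ lies between $\Delta/20$ and $\Delta$ on *every* instance with $n>k$, and the threshold in Theorem 1(b) is sharp. Without noise, and for $n>k$, identification holds if and only if $\Delta>0$.

The next result settles when exact directions alone suffice.

**Theorem 3 (Exact D-IPS Classification).** *Call $H$ universal for a problem if every solution identifies the compressed nodes, for every exact D-IPS with summary $H$.*

*(a) $H$ is universal for $L_3$ if and only if it is a single arc.*

*(b) $H$ is universal for $L_3^+$ if and only if it is a single arc, the directed path on three nodes, or the directed triangle. The same holds for $L_5$.*

*The positive statements remain true with missing edges, provided that the block of each arc $I\to J$ is a connected bipartite graph on $C_I\cup C_J$. All counterexamples can be chosen so that the non-zero blocks have simple and pairwise distinct leading singular values.*

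The single-arc case is the bipartite identification theorem of [1]. The argument there for larger $k$ takes one vector to be a leading singular vector of all the blocks at a node. Under that assumption the non-leading parts of the blocks form balanced noise, and Theorem 1(b) supplies the missing condition.

The failures caused by weights disappear when the objective is applied to signs.

**Corollary 1.** *Let $T_0$ be the skew-symmetric sign matrix of an exact D-IPS whose node sizes lie between $n_{\min}$ and $n_{\max}$. Suppose that, for some $\delta>0$, every row of $T_0$ has at least $\delta n$ non-zero entries, and rows from different nodes differ in at least $\delta n$ entries. Let $T$ have arbitrary weights, and suppose that $\operatorname{sign}(T)$ differs from $T_0$ in at most*
$$\frac{\delta n}{8000}\cdot\frac{n_{\min}}{n_{\max}}$$
*entries of each row. Then $L_5$ applied to $\operatorname{sign}(T)$ has a unique solution, and it identifies the compressed nodes.*

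For fixed $\delta$ and comparable sizes, an adversary may therefore add, delete or reverse a linear number of edges at every vertex, however large $k$ is.

### 4.2 Convergence Analysis

**Theorem 4 (Global Convergence).** *Under either hypothesis of Theorem 1, Step 1 of Algorithm 1 has the unique maximizer $U^\circ U^{\circ\top}$. Here $U^\circ$ is the factor built in Step 2, and it identifies the compressed nodes. If $P\in\mathcal P$ is within $\xi$ of the optimal value, then $\|P-U^\circ U^{\circ\top}\|_F^2\le\xi/\gamma$. After $t$ rounds of Step 3, $\max_I\|u_I-u_I^*\|\le5^{-t}$.*

The proof also shows that the non-zero entries of $U^\circ U^{\circ\top}$ exceed $0.8\,\theta_{\min}^2$, where $\theta_{\min}=\min_i\theta_i$. It is therefore enough to solve Step 1 to accuracy $\gamma\theta_{\min}^4/7$ and to threshold at $0.4\,\theta_{\min}^2$.

## 5 Examples and Results

Let $S\in\{0,\pm1\}^{k\times k}$ be the skew-symmetric adjacency matrix of $H$, and put $\Delta_H=\Delta(S)$. We first ask how much the weights of an exact D-IPS may vary.

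**Corollary 2.** *Suppose that every node of $H$ has $p\ge4$ neighbours and that $\Delta_H>0$. Let all compressed nodes have the same even size, and let the weights lie in $[1-w,1+w]$ with $w<1$. If $w\le\Delta_H/(20\sqrt p)$, then $L_5$ identifies the compressed nodes. If $w>\Delta_H/\sqrt{p-3}$, there are such weights for which no solution of $L_5$ does.*

**Rankings.** For the transitive tournament we have $p=k-1$ and $\sqrt{2/5}\le\Delta_H\le1$. The upper bound comes from two consecutive nodes, and the lower bound from (8) below with singleton nodes. The critical weight fluctuation is therefore of order $k^{-1/2}$.

**Sparse cycles.** For a directed cycle of any length, $S$ is singular. Its rows have norm $\sqrt2$ and non-positive inner products, so $\Delta_H=\sqrt2$. Let each block be an $\ell$-regular bipartite graph with second singular value at most $\lambda$. For $W=T$ the noise is balanced, with $\Delta=\sqrt2\,\ell$ and $\|E\|\le2\lambda$. Identification follows whenever $\lambda<\ell/\sqrt2$. This includes Ramanujan blocks of every degree $\ell\ge7$, for all $n$ and $k$.

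## 6 Conclusion and Future Work

Exact edge directions guarantee identification by the non-negative objectives for only three summaries. For general summaries, identification is governed by the pairwise separation $\Delta$. The resulting guarantee holds under adversarial noise, is optimal up to an absolute constant, and is attained by an efficient algorithm. We have not determined the best constant in Theorem 1(a), which for $L_5$ lies between $1/20$ and $1$. It also remains open whether the multiplicative updates of [1] reach the global minimizer under the same conditions.

## A Additional Theorems and Proofs

**Lemma 2.** *Let $U\in\mathcal U$ identify the compressed nodes, with non-zero entries $\omega_i$. For a matrix $N$ with $n$ rows, put $B=U^\top N$, with rows $c_I$, and $Y=N-UB$. Assume $\|Y_i\|\le\eta\omega_i$ for all $i$. For $P\in\mathcal P$, use the notation of Lemma 1 and put $L^2=\langle M,BB^\top\rangle$.*

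*(a) We have $\langle P,YY^\top\rangle\le2\eta^2d^2$.*

*(b) If also $Y_i\perp c_I$ for all $I$ and $i\in C_I$, then*
$$\langle P-\Pi,NN^\top\rangle\le-L^2+2\sqrt2\,\eta dL+2\eta^2d^2 .$$

*Proof.* (a) The diagonal block $Y_IY_I^\top$ annihilates $u_I$ and has trace at most $\eta^2$. Hence $Y_IY_I^\top\preceq\eta^2(I-u_Iu_I^\top)$ on $C_I$, and the diagonal blocks together contribute at most $\eta^2\langle P,I-\Pi\rangle=\eta^2d^2$. Since $P\ge0$, the other blocks contribute at most $\eta^2\sum_{I\ne J}G_{IJ}\le\eta^2d^2$.

(b) Expanding $N=UB+Y$ gives
$$\langle P-\Pi,NN^\top\rangle=-L^2+2\sum_{I,J}\sum_{i\in C_I,\,j\in C_J}P_{ij}\omega_j\langle Y_i,c_J\rangle+\langle P,YY^\top\rangle .$$
Let $\delta_{JI}$ be the distance from $c_J$ to $\mathbb Rc_I$, so that $\delta_{II}=0$. For $i\in C_I$ we have $\langle Y_i,c_J\rangle\le\eta\omega_i\delta_{JI}$. The double sum is thus at most $\eta\sum_{I\ne J}G_{IJ}\delta_{JI}$.

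In the decomposition of Lemma 1, a vector $z_t=\alpha e_I-\beta e_J$ contributes $\alpha\beta$ to both $G_{IJ}$ and $G_{JI}$. Both $\beta\delta_{JI}$ and $\alpha\delta_{IJ}$ are at most $\|z_t^\top B\|$, so
$$\alpha\beta(\delta_{JI}+\delta_{IJ})\le(\alpha+\beta)\|z_t^\top B\|\le\sqrt2\,\|z_t\|\,\|z_t^\top B\| .$$
By Cauchy–Schwarz, the sum over $t$ is at most $\sqrt2\,dL$. Part (a) bounds the last term. ∎

**Lemma 3.** *Let $\theta$ be a positive unit vector. Let $N$ have rows $N_i=\theta_i(b+h_i)$, where $\|h_i\|\le\varepsilon$, $b\ne0$ and $\|b\|\ge19.5\varepsilon$. Then $N$ has a unique positive unit leading left singular vector $\omega$, and*
$$\omega_i\ge0.9\,\theta_i,\qquad\langle\omega,\theta\rangle\ge0.998 .$$
*Moreover, $c=\omega^\top N$ equals $\langle\omega,\theta\rangle(b+h)$ for some $\|h\|\le\varepsilon$. Each residual $N_i-\omega_ic$ is orthogonal to $c$ and has norm at most $2\varepsilon\theta_i$.*

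*Proof.* All entries of $NN^\top$ are positive, so Perron–Frobenius gives $\omega$. The vector $h$ is a convex combination of the $h_i$. The identity $\langle N_i,c\rangle=\omega_i\|c\|^2$ gives the orthogonality. The norm of the residual is therefore $\operatorname{dist}(N_i,\mathbb Rc)\le\theta_i\|h_i-h\|\le2\varepsilon\theta_i$.

Put $\mu=\langle b,c\rangle/\|c\|>0$. Since $\operatorname{dist}(b,\mathbb Rc)\le\varepsilon$, we have $\mu\ge19\varepsilon$. The same identity gives $\|c\|\,\omega=\mu\theta+\xi$ with $|\xi_i|\le\varepsilon\theta_i$. Hence $\|c\|\le\mu+\varepsilon$, and $\omega_i\ge\theta_i(\mu-\varepsilon)/(\mu+\varepsilon)\ge0.9\,\theta_i$. The angle between $\omega$ and $\theta$ has sine at most $\varepsilon/\mu\le1/19$, so its cosine exceeds $0.998$. ∎

### Proof of Theorem 1

Put $B_0=\bar R_0$, with rows $b_I$. Then $\bar W=VB_0\hat V^\top+\bar E$ and $\|b_I\|\ge\Delta$.

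**Case (b).** Let $P=UU^\top$, and apply Lemma 1 with $V$ as the reference factor. Balance gives $\bar W\bar W^\top=VB_0B_0^\top V^\top+\bar E\bar E^\top$ and $\bar E\bar E^\top\preceq\|\bar E\|^2(I-VV^\top)$. Hence, for this and for every other $P\in\mathcal P$,
$$\langle P,\bar W\bar W^\top\rangle\le\|R_0\|_F^2-(\Delta^2-\|\bar E\|^2)d^2,\tag{4}$$
with equality at $P=VV^\top$. Also $f(U)\le\frac12(\|PW\|_F^2+\|WP\|_F^2)=\langle P,\bar W\bar W^\top\rangle$ and $V^\top WV=R_0$. This proves (3) with $U^*=V$.

**Case (a), Step 1: a fixed point on the true partition.** Define
$$\mathcal K=\{U\in\mathcal U:\operatorname{supp}u_I\subseteq C_I\text{ and }\langle u_I,v_I\rangle\ge0.998\text{ for all }I\}.$$
This set is compact in the metric $\rho(U,U')=\max_I\|u_I-u_I'\|=\|U-U'\|$. For $U\in\mathcal K$, the matrix $D=V^\top U$ is diagonal. Row $i\in C_I$ of $\bar W\hat U$ equals $\theta_i(b_I\hat D+h_i)$, where $\|h_i\|\le\varepsilon$ and $\|b_I\hat D\|\ge0.998\Delta\ge19.5\varepsilon$. By Lemma 3, the update $\Phi$ in Step 3 of Algorithm 1 maps $\mathcal K$ into itself.

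We show that $\Phi$ is a contraction. Let $U,U'\in\mathcal K$ be at distance $\rho$. Since $\|u_J-v_J\|$ and $\|u'_J-v_J\|$ are at most $0.064$,
$$|D_{JJ}-D'_{JJ}|=\big|\big\langle v_J-\tfrac12(u_J+u'_J),\,u_J-u'_J\big\rangle\big|\le0.064\rho .$$
Also $\|\bar E_I\|\le\varepsilon\le0.05\|b_I\|$. The matrices $N=\bar W_I\hat U$ and $N'=\bar W_I\hat U'$ therefore satisfy
$$\|N-N'\|\le0.114\|b_I\|\rho,\qquad\sigma_1(N)\ge0.948\|b_I\|,\qquad\sigma_2(N')\le0.05\|b_I\| .$$

Let $s_1$ and $s_2$ be the sines of the angles between their leading left and right singular vectors. As in [14], project the singular vector equations of $N$ orthogonally to the leading vectors of $N'$. This gives $\sigma_1(N)s_1\le\|N-N'\|+\sigma_2(N')s_2$, and the same inequality with $s_1$ and $s_2$ exchanged. Hence $s_1\le0.114\rho/0.898$.

The left vectors are positive, so their distance is at most $\sqrt2s_1\le\rho/5$. Thus $\Phi$ contracts by the factor $1/5$ and has a unique fixed point $U^*$. By Lemma 3 its entries satisfy $\omega_i\ge0.9\,\theta_i$, so it identifies the compressed nodes.

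**Step 2: separation is preserved.** Let $U\in\mathcal K$ and $\Gamma=U^\top\bar W$. For a pair vector $z$, put $\tau=\|z^\top DB_0\|$. Since $Dz$ is again a pair vector, $\tau\ge0.998\Delta\|z\|$. Each row of $U^\top\bar E$ has norm at most $\varepsilon$. Hence
$$z^\top\Gamma=z^\top DB_0\hat V^\top+\zeta,\qquad\|\zeta\|\le\sqrt2\,\varepsilon\|z\|\le0.071\tau .$$
We have $\hat V^\top\hat U=\hat D$ and $\|\hat V^\top(I-\hat U\hat U^\top)\|\le(1-0.998^2)^{1/2}\le0.064$. It follows that $\|z^\top\Gamma\hat U\|\ge0.927\tau$ and $\|z^\top\Gamma(I-\hat U\hat U^\top)\|\le0.135\tau$. Consequently,
$$\|z^\top\Gamma\hat U\|\ge0.925\Delta\|z\|,\qquad\|z^\top\Gamma\|^2\le1.03\,\|z^\top\Gamma\hat U\|^2 .\tag{5}$$

**Step 3: residuals at the fixed point.** From now on let
$$\Gamma=U^{*\top}\bar W,\quad F=\bar W-U^*\Gamma,\quad N=\bar W\hat U^*,\quad B=\Gamma\hat U^*,\quad Y=F\hat U^*=N-U^*B .$$
Denote the rows of $\Gamma$ and $B$ by $m_I$ and $c_I$, and fix $i\in C_I$. Since $U^*$ is a fixed point, Lemma 3 gives $Y_i\perp c_I$. Thus $F_i$ is orthogonal to the unit vector $c_I\hat U^{*\top}/\|c_I\|$. The inner product of that vector with $m_I$ is $\|c_I\|$, so
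$$\operatorname{dist}(F_i,\mathbb Rm_I)\ge\|F_i\|\,\|c_I\|/\|m_I\| .$$

On the other hand, $m_I=D_{II}(b_I\hat V^\top+h)$, where $h$ is a convex combination of the vectors $\bar E_j/\theta_j$ with $j\in C_I$. Therefore $\operatorname{dist}(F_i,\mathbb Rm_I)=\operatorname{dist}(\bar W_i,\mathbb Rm_I)\le2\varepsilon\theta_i$, and
$$\frac{\|m_I\|}{\|c_I\|}\le\frac{\|b_I\|+\varepsilon}{0.998\|b_I\|-\varepsilon}\le1.11 .$$
Together these give $\|Y_i\|\le\|F_i\|\le2.22\,\varepsilon\theta_i\le\eta\omega_i$, with $\eta=\Delta/8$.

**Step 4: global comparison.** Let $U\in\mathcal U$, $P=UU^\top$, $\Pi=U^*U^{*\top}$ and $Z=P-\Pi$. Define $M$, $d$ and $L^2=\langle M,BB^\top\rangle$ with $U^*$ as the reference factor. Since $f(U)=\operatorname{tr}(PWPW^\top)$ and $2NN^\top=W\Pi W^\top+W^\top\Pi W$,
$$f(U)-f(U^*)=2\langle Z,NN^\top\rangle+\langle ZW,WZ\rangle\le2\langle Z,NN^\top\rangle+\|Z\bar W\|_F^2 .$$
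Both $P$ and $\Pi$ are projections, so $Z^2=(I-\Pi)P(I-\Pi)+\Pi(I-P)\Pi$. Hence
$$\|Z\bar W\|_F^2=\langle P,FF^\top\rangle+\langle M,\Gamma\Gamma^\top\rangle\le2\eta^2d^2+1.03L^2 .$$
Here the first term is bounded by Lemma 2(a) applied to $\bar W$. The second is bounded by applying (5) to each $z_t$ of Lemma 1. Lemma 2(b) applied to $N$ now gives
$$f(U)-f(U^*)\le-0.97L^2+4\sqrt2\,\eta dL+6\eta^2d^2 .$$
By Lemma 1 and (5), $L\ge0.925\Delta d$, so $\eta d\le0.136L$. The right side is then at most
$$-0.08L^2\le-0.068\Delta^2d^2\le-\tfrac1{30}\Delta^2\|P-\Pi\|_F^2 .$$
This proves (3), and with it uniqueness.

The fitted core has entries $D_{II}D_{JJ}(R_0)_{IJ}+u_I^{*\top}Eu_J^*$. The last term is at most $\sqrt2\,\varepsilon$ in absolute value, which gives the claim about signs.

**The problem $L_3^+$.** In either case, if every edge follows an arc of $H$, then $R=U^{*\top}AU^*$ satisfies $R_{IJ}R_{JI}=0$. The unique solution of (2) is thus feasible for the more constrained problem $L_3^+$, and is its unique solution. ∎

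### Proof of Theorem 4

In case (b), inequality (4) and Lemma 1 give the claims about Step 1, with $U^\circ=V$. We have $\bar W_I\bar W_I^\top=\|b_I\|^2v_Iv_I^\top+\bar E_I\bar E_I^\top$, with $\bar E_I^\top v_I=0$ and $\|\bar E_I\|<\|b_I\|$. So Step 2 returns $V$. Since $\bar W\hat V=VB_0$, Step 3 leaves it unchanged.

In case (a), apply Lemma 3 to each $\bar W_I$, with $b=b_I\hat V^\top$. This yields $U^\circ\in\mathcal K$ with entries at least $0.9\,\theta_i$. It also verifies the hypotheses of Lemma 2(b) for $N=\bar W$, with $\eta=\Delta/8$. By (5), $\Delta(U^{\circ\top}\bar W)\ge0.925\Delta$, so again $\eta d\le0.136L$. Hence, for all $P\in\mathcal P$,
$$\langle P-U^\circ U^{\circ\top},\bar W\bar W^\top\rangle\le-\tfrac12L^2\le-\tfrac15\Delta^2\|P-U^\circ U^{\circ\top}\|_F^2 .\tag{6}$$
This proves the claims about Step 1. The set $\mathcal K$ has diameter less than one, so the contraction established above gives the rate $5^{-t}$. ∎

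### Proof of Theorem 2

(a) Let the unit pair vector $z=\alpha e_I-\beta e_J$ attain $\Delta$. Put $Q=I-zz^\top$, $X=R_0-QR_0Q$ and $E=-VXV^\top$. The two terms of $X=zz^\top R_0+QR_0zz^\top$ are orthogonal, so
$$\|X\|_F^2\le\|z^\top R_0\|^2+\|R_0z\|^2=2\Delta^2 .$$
Row $K$ of $\bar X$ has squared norm at most $\frac12(\|X\|_F^2+X_{KK}^2)$. Thus $\varepsilon\le\sqrt2\Delta$. If $R_0$ is skew-symmetric, then so is $X$, and $\varepsilon\le\Delta$.

The matrix $W=VQR_0QV^\top$ is fitted exactly by the $k-1$ columns $\beta v_I+\alpha v_J$ and $v_K$, $K\ne I,J$. Choose a vertex $i$ in a compressed node of size at least two. Remove $i$ from the column containing it, if there is one, and renormalize that column. Then add $e_i$ as a new column. The span has only grown, so the loss is still zero. But the support $\{i\}$ is not a compressed node.

(b) Let $H$ consist of the arcs $1\to2$ and $3\to4$, with node sizes $2,2,1,1$. Give the arcs the blocks
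$$\tfrac12\begin{pmatrix}3+\lambda&3-\lambda\\3-\lambda&3+\lambda\end{pmatrix}\quad\text{and}\quad(1).$$
Take $W=T$, let $V$ be constant on each node, and put $R_0=V^\top TV$. The rows of $R_0$ are orthogonal with norms $3,3,1,1$, so $\Delta=1$. The noise is balanced and has norm $\lambda$. Aligned factors have $f/2\le10$. The four singleton columns on $C_1\cup C_2$ give $f/2=9+\lambda^2$. ∎

### Proof of Theorem 3

Write $r=U^\top AU$, and let $f$ refer to $W=T$. For $U\in\mathcal U$,
$$f(U)/2=\sum_{I<J}(r_{IJ}-r_{JI})^2\le g(U),\tag{7}$$
with equality for aligned $U$. It therefore suffices to prove the positive statements for $g$.

**The single arc.** For every orthonormal $U$ we have $g(U)\le\|A\|^2$. Equality holds exactly when the columns are a leading singular pair of $A$, up to order and signs. By Perron–Frobenius, this pair is unique and positive on $C_1$ and $C_2$. This is the argument of [1].

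**The path and the triangle.** Read indices modulo $3$. All edges go from $C_I$ to $C_{I+1}$. At least two of the three blocks are connected, and the third is connected or zero. Let $g_*>0$ be the maximum of $g$ over aligned $U\in\mathcal U$.

*Aligned maximizers identify the nodes.* Suppose that $r_{I,I+1}>0$ and that $u_I,u_{I+1}$ do not cover $C_I\cup C_{I+1}$. By connectivity, some edge of this block has exactly one covered endpoint. Give the other endpoint a small entry $t>0$ and renormalize. This increases $r_{I,I+1}^2$ by order $t$ and costs only $O(t^2)$, contradicting maximality.

Some $r_{I,I+1}$ is positive, so two columns have full support. The third node shares a connected block with one of these two. The corresponding entry of $r$ is then positive, so the third column has full support too.

*Two lower bounds on $g_*$.* The norm $\|A\|$ is the norm of one block. Its Perron vectors, together with a positive vector on the third node, show that $g_*>\|A\|^2$.

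Next, let $\Lambda$ be the largest eigenvalue of $AA^\top+A^\top A$. This matrix is non-negative and block diagonal, so it has a leading unit eigenvector $x\ge0$ supported on one node $C_I$. Take $u_I=x$, $u_{I+1}\propto A^\top x$ and $u_{I-1}\propto Ax$, with an arbitrary aligned column in place of a zero vector. This shows that $g_*\ge\Lambda$.

Now let $U\in\mathcal U$ satisfy $g(U)\ge g_*$. We show that $U$ identifies the nodes. Orient each pair of columns according to the larger of $r_{IJ}$ and $r_{JI}$. The resulting tournament is transitive or cyclic.

*Transitive case.* After relabelling the columns, $g(U)=a^2+b^2+c^2$ with $a=r_{12}$, $b=r_{23}$ and $c=r_{13}$. If $c=0$, then $r_{31}=0$ and the cyclic case applies. If $a=0$, then $g(U)\le\|Au_3\|^2<g_*$. If $b=0$, then $g(U)\le\|A^\top u_1\|^2<g_*$.

Otherwise, let $N$ be the strictly upper triangular part of $r$, and put $y=(1/b,1/c,1/a)^\top$. Since $0\le N\le r$,
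$$\Lambda\|y\|^2\ge\|AUy\|^2+\|A^\top Uy\|^2\ge\|Ny\|^2+\|N^\top y\|^2=g(U)\|y\|^2+1 .$$
The last equality follows from $Ny=(a/c+c/a,\ b/a,\ 0)^\top$ and $N^\top y=(0,\ a/b,\ c/b+b/c)^\top$. So $g(U)<\Lambda\le g_*$, a contradiction.

*Cyclic case.* After relabelling, $g(U)=\sum_Jr_J^2$ with $r_J=r_{J,J+1}$. Consider the quadratic form $q(m)=\sum_Jr_J^2m_Jm_{J+1}$ on $\mathbb R^3$. Its matrix has zero trace and non-negative determinant, so it has at most one positive eigenvalue.

For $m,m'\ge0$, the associated bilinear form is therefore at least $\sqrt{q(m)q(m')}$. Otherwise, being non-negative, it would make $q$ positive definite on a plane. This is the classical reverse Cauchy–Schwarz inequality, and it makes $\sqrt q$ superadditive on the non-negative orthant.

For $t\in\{0,1,2\}$, write the restriction of $u_J$ to $C_{J+t}$ as $\sqrt{m_J^t}\,u_J^t$. Here $u_J^t$ is a non-negative unit vector on $C_{J+t}$, chosen arbitrarily if $m_J^t=0$. Each $U^t=(u_1^t,u_2^t,u_3^t)$ is aligned, and $\sum_tm^t=(1,1,1)$. Cauchy–Schwarz and superadditivity give
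$$g(U)=\sum_t\sum_Jr_J\sqrt{m_J^tm_{J+1}^t}\;(u_J^t)^\top Au_{J+1}^t\le\sum_t\sqrt{q(m^t)\,g(U^t)}\le\sqrt{g(U)\,g_*}\,.$$

Since $g(U)\ge g_*$, equality holds throughout. Choose $t$ with $q(m^t)>0$. Then $U^t$ is an aligned maximizer, so its columns have full supports. At least two of the $m_J^t$ are positive, so two columns of $U$ each cover a whole node. The third column must then lie in the remaining node. Its $m_J^t$ equals one, so it covers that node. The supports are disjoint, and hence $U$ identifies the nodes.

**Counterexamples from twins and isolated nodes.** Suppose that $H$ has an isolated node, or two nodes with the same in-neighbours and the same out-neighbours. Take unit weights and distinct primes as node sizes. The non-zero blocks then have simple, distinct leading singular values. Discard the isolated node or merge the two twins, and split one vertex off as a new node. The result has zero loss in all three problems and does not identify the nodes.

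Apart from the three summaries in part (b), this leaves the transitive triangle and graphs with $k\ge4$ and at least one arc.

**The remaining counterexamples.** It suffices to find non-negative weights on the arcs of $H$ for which some feasible factor strictly beats all aligned ones. The maxima involved are continuous in $A$, so the strict inequality survives small perturbations. We can then make all these weights positive, which makes the leading singular values simple. A slight rescaling of the blocks makes them distinct.

*The transitive triangle.* Use the nodes $\{p\},\{q,q'\},\{s\}$ and the unit edges $p\to q$, $p\to s$, $q'\to s$. Aligned factors have $g\le2$. The columns $(2e_p+e_{q'})/\sqrt5$, $e_q$, $e_s$ give $g=f/2=13/5$.

*Four or more nodes.* Let $1\to2$ be an arc, with $C_1=\{1,2\}$, $C_2=\{3,4\}$ and all other nodes singletons. Let $A_{13}=A_{24}=1$ be the only non-zero weights. Aligned factors have $g\le1$. Any $k$ singleton columns that include $e_1,\dots,e_4$ give $g=f/2=2$.

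*Problem $L_3$ with $k\ge3$ and at least one arc.* Use the same matrix, and put $y=(e_2+e_4)/\sqrt2$. Aligned factors have $g\le1$ even when signs are allowed. Take $u_1=e_1$, $u_2=(e_3+y)/\sqrt2$ and $u_3=(e_3-y)/\sqrt2$, and complete them to an orthonormal system. Then $r_{12}=r_{13}=1/\sqrt2$ and $r_{23}=-1/4$, so $g\ge17/16$. ∎

### Proof of Corollary 1

Let $n_I=|C_I|$, and take $\theta_i=n_I^{-1/2}$ for $i\in C_I$, so that $T_0=VR_0V^\top$. Let $\tau_I$ be the common row of $T_0$ on $C_I$. For a unit pair vector $z=\alpha e_I-\beta e_J$, we have $\|z^\top R_0\|=\|a\tau_I-b\tau_J\|$ with $a=\alpha\sqrt{n_I}$ and $b=\beta\sqrt{n_J}$. By symmetry, assume $a\ge b$.

The entries of $a\tau_I-b\tau_J$ have modulus at least $a-b$ where $\tau_I\ne0$, and at least $b$ where $\tau_I\ne\tau_J$. Since $\max(a-b,b)^2\ge(a^2+b^2)/5$, we obtain
$$\Delta^2\ge\delta n\,n_{\min}/5 .\tag{8}$$
With at most $t$ changed entries per row, $\varepsilon^2\le4t\,n_{\max}$. The assumed bound on $t$ gives $\varepsilon^2\le\Delta^2/400$, and Theorem 1(a) applies. ∎

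### Proof of Corollary 2

Let $m$ be the common size, let $V$ be constant on each node, and put $R_0=mS$. Then $\Delta=m\Delta_H$ and $\varepsilon\le wm\sqrt p$, so the first claim follows from Theorem 1(a).

For the second claim, let $z=\alpha e_I-\beta e_J$ attain $\Delta_H$. Choose $K\ne I,J$, and let $s_K$ be row $K$ of $S$. Select an even number, at least $p-3$, of neighbours of $K$ other than $I$ and $J$. Let $y\in\mathbb R^k$ equal $\pm w$ on these neighbours and zero elsewhere, with signs chosen so that $y\perp s_K$. Then $\Delta_H<\|y\|\le\|s_K\|$.

Let $x\perp v_K$ be a vector supported on $C_K$ with entries $\pm m^{-1/2}$. The matrix
$$T=m\,(VSV^\top+xy^\top V^\top-Vyx^\top)$$
is an exact D-IPS with weights in $[1-w,1+w]$, and $\|T\|_F^2=m^2(\|S\|_F^2+2\|y\|^2)$.

For aligned $U$, row $K$ of $U^\top TU$ has norm at most
$$m\,\big\|\langle u_K,v_K\rangle s_K+\langle u_K,x\rangle y^\top\big\|\le m\|s_K\| .$$
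Every entry outside row and column $K$ is bounded in modulus by the corresponding entry of $mS$. So the loss of an aligned factor is at least $2m^2\|y\|^2$.

Now replace the columns $v_I,v_J,v_K$ of $V$ by $\beta v_I+\alpha v_J$ and $(v_K\pm x)/\sqrt2$. The new factor lies in $\mathcal U$, and it spans the orthogonal complement of $Vz$ in $\operatorname{span}(V,x)$. Since $y^\top z=0$, its loss is at most $2\|TVz\|^2=2m^2\Delta_H^2$. This is strictly smaller, so no solution is aligned. ∎
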